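# Honest Confidence Bands After Variable Selection in the Varying Coefficient Model

Claude

*Autonomous unpublished manuscript*

The oracle property is often used to justify confidence bands computed as if a selected model had been known in advance. For a single parameter, this justification fails once coverage must hold uniformly. We show that simultaneous bands behave differently, and we find the exact first-order cost of uniform coverage. The number of predictors is fixed, the coefficient of interest lies in a known Hölder class of order greater than one, the other coefficients are Lipschitz, and the band is drawn over an interior interval. The cost is determined by the factor $V$ by which the irrelevant predictors inflate the variance. With normal errors, a uniformly valid band can have the oracle's area if and only if $V\le3$ throughout the interval. It can have the oracle's width at every point if and only if $V\le 8-4\sqrt2$. Beyond these thresholds we give the optimal widths in closed form. One explicit band attains them whenever the true model is among its candidates. It allows any selection method and any errors with an exponential moment, and it needs no minimal signal condition.

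KEY WORDS: Higher criticism; Optimal recovery; Oracle property; Post-selection inference; Simultaneous confidence band; Varying coefficient model.

## 1. INTRODUCTION

A main reason for deleting irrelevant predictors is to learn more precisely about the relevant ones. For the varying coefficient model, Wang and Xia (2009) proposed the kernel LASSO (KLASSO) and stated an oracle property for it at each fixed coefficient function. Their Remark 2 draws the practical conclusion that the simultaneous bands of Fan and W. Zhang (2000) may be applied to the selected model. In their data analysis, they also checked informally that the bands of the deleted coefficients were compatible with zero.

A confidence statement should remain valid when a deleted coefficient is small but nonzero. In parametric regression, this uniformity, also called honesty, is incompatible with oracle inference (Leeb and Pötscher 2005; Kabaila and Leeb 2006; Pötscher 2009), and a specification pretest does not restore it (Guggenberger 2010). The usual responses are to assume a minimal signal, to return to the full model, or to change the target (Berk et al. 2013).

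We show that none of these is necessary for a whole curve. Let $V$ be the ratio of the full-model variance to the oracle variance. The narrowest honest band, in the worst case over the sparse model, is as wide as an oracle band whose variance has been multiplied by

$$
\Lambda_1(V)=\max\Big\{1,\frac{V+1}{4}\Big\}
\quad\text{or}\quad
\Lambda_\infty(V)=
\begin{cases}
1,&1\le V\le 8-4\sqrt2,\\
(1+\sqrt{V+1})^2/8,&8-4\sqrt2\le V\le3,\\
V^2/\{4(V-1)\},&V\ge3.
\end{cases}
\tag{1}
$$

The first factor applies to area and the second to maximal width. Thus honesty is free under moderate collinearity. Under severe collinearity, selection still removes about three quarters of the variance. These are first-order results for fixed dimension and known smoothness, and the lower bounds assume normal errors.

The mechanism is a trade-off between bias and multiplicity. An omitted predictor can cause a large bias without being noticed only at a few locations. The largest noise over a few locations is well below the largest noise over the whole interval, for which the band has already paid. The difference can absorb the bias.

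Several lines of work are related. Korostelev (1993) and Donoho (1994) found exact sup-norm constants for a known model, and Gaïffas (2007) treated random designs and bands. These give our oracle benchmark. Low (1997) showed that honest intervals cannot adapt to smoothness. Adaptive bands therefore cover a surrogate (Genovese and Wasserman 2008), remove part of the parameter space (Hoffmann and Nickl 2011), or miss a small set of points (Cai, Low, and Ma 2014). We adapt to the set of predictors and make none of these concessions. The combination of an unbiased estimator with a possibly biased one is studied by Bickel (1984), Armstrong, Kline, and Sun (2024), and Lin, Bickel, and Ding (2026), and for confidence balls in *Honest Confidence Balls with Auxiliary Data* (2026). Our construction applies the higher criticism of Donoho and Jin (2004) to the contrast of Hausman (1978), and it uses the detection boundary of Ingster (1997). To our knowledge, the factors (1), their thresholds, and the band attaining them are new.

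Section 2 constructs the band, and Section 3 states its properties. Section 4 evaluates the constants, and Section 5 discusses limitations. The Appendixes contain the proofs.

## 2. THE METHODOLOGY

### 2.1 Model and Notations

We observe $n$ independent copies of $(X,Z,Y)$, where $X\in\mathbb R^d$, $Z\in[0,1]$, and

$$Y=X^\top\beta(Z)+\sigma(Z)e .$$

The target is $\beta_1$ on a nondegenerate closed interval $I\subset(0,1)$. Fix $s>1$, and let $\underline s$ be the largest integer smaller than $s$. Write $[g]_s=\sup_{x\ne x'}|g^{(\underline s)}(x)-g^{(\underline s)}(x')|/|x-x'|^{s-\underline s}$. For $L,L'>0$, the parameter space is

$$\mathcal B=\{\beta:\ [\beta_1]_s\le L,\ \text{and every }\beta_j\text{ is }L'\text{-Lipschitz}\}.$$

A *model* is a subset $S$ of $F=\{1,\dots,d\}$ that contains 1. Put $\mathcal B_S=\{\beta\in\mathcal B:\beta_j\equiv0\text{ for }j\notin S\}$. A *band* $C$ is a jointly measurable family of random intervals $C(z)$, with lengths $|C(z)|$. It is *honest* at level $1-\alpha\in(0,1)$ if

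$$\liminf_{n\to\infty}\ \inf_{\beta\in\mathcal B}P_\beta\{\beta_1(z)\in C(z)\text{ for all }z\in I\}\ge1-\alpha .$$

Let $f$ be the density of $Z$ and let $\Omega(z)=E(XX^\top\mid Z=z)$. Define

$$v_S(z)=\frac{\sigma^2(z)}{f(z)}\,[\Omega_{SS}(z)^{-1}]_{11},\qquad V_S(z)=\frac{v_F(z)}{v_S(z)}\ge1 .$$

We use the following facts from optimal recovery (Donoho 1994; Leonov 1997, 1999; see also Gaïffas 2007). The maximum $A$ of $g(0)$ over functions on $\mathbb R$ with $[g]_s\le1$ and $\|g\|_2\le1$ is attained by a compactly supported $\psi$ with $\|\psi\|_2=1$. The kernel $K=\psi/\int\psi$ equals $\kappa\psi$, where $\kappa=\|K\|_2$, and

$$A=\kappa+B,\qquad B=\sup_{[g]_s\le1}\Big|\int Kg-g(0)\Big| .$$

Because $s>1$, the kernel is Lipschitz. Put $M=n^{1/(2s+1)}$ and $\tau=(2\log M)^{1/2}$. For $v>0$, define

$$h_n(v)=\Big(\frac{v\tau^2}{nL^2}\Big)^{1/(2s+1)},\qquad r_n(v)=AL\,h_n(v)^s .$$

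At $h=h_n(v)$ we have

$$\tau\sqrt{v/(nh)}=Lh^s,\qquad r_n(v)=\tau\kappa\sqrt{v/(nh)}+BLh^s. \tag{2}$$

The optimal half-width for an oracle who knows $S$ is $r_n\{v_S(z)\}$.

### 2.2 The Short and Long Regressions

We smooth raw estimates, as in the two-step method of Fan and J.-T. Zhang (2000). Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins $J_k$. In bin $k$, regress $Y$ on $X_S$ by least squares, and let $b_{S,k}$ be the coefficient of $X_1$. Put $q_{S,k}=[(\sum_{Z_i\in J_k}X_{iS}X_{iS}^\top)^{-1}]_{11}$, and let $\hat\sigma_k^2$ be the residual mean square of the full regression in that bin. If any of these is undefined, we report the whole real line.

For a bandwidth $h$, let $w_k(z)=h^{-1}\int_{J_k}K\{(x-z)/h\}\,dx$ and

$$\hat\beta_S(z)=\sum_kw_k(z)b_{S,k},\qquad \hat\omega_S^2(z)=\sum_kw_k^2(z)\hat\sigma_k^2q_{S,k}.$$

The short regression is compared with the long one through

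$$D=\hat\beta_S-\hat\beta_F,\qquad \hat\omega_D^2=\hat\omega_F^2-\hat\omega_S^2\ge0,\qquad U=\frac{D}{\tau\hat\omega_D},\qquad \hat\gamma=\frac{\hat\omega_D}{\hat\omega_S}.$$

We set $U=0$ where $\hat\omega_D=0$.

### 2.3 The Checked Band

Take an equally spaced grid of $N=\lceil M(\log n)^4\rceil$ points spanning $I$. Let $z^*$ be the grid point nearest to $z$, and let $N_0$ be the number of grid points with $\hat\omega_D>0$. Put $\eta=1/\lceil(\log n)^{1/3}\rceil$ and $\mathcal U=\{\eta,2\eta,\dots,1\}$. Write $\bar\Phi$ for the standard normal tail. The pair $(S,h)$ *passes* if the following hold.

(P1) $|U|\le1+\eta$ at every grid point.

(P2) For every $u\in\mathcal U$, at most $2N_0\bar\Phi(\tau u)+M^{(1-u^2)/2+\eta}$ grid points have $|U|>u$.

(P3) $|D(z)-D(z^*)|\le\hat\omega_S(z^*)/(\log n)^2$ for all $z\in I$.

The full model always passes. Next, define

$$
\varphi(t)=\begin{cases}1,&t=0,\\ 1/2-t^2,&0<|t|\le1/2,\\ (1-|t|)_+^2,&|t|\ge1/2.\end{cases}
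$$

This is Ingster's boundary in inverted form: a shift of $U$ by $t$ can hide at about $M^{\varphi(t)}$ locations. At that many locations, the two-dimensional standardized noise has squared length at most about $\tau^2\varphi(t)$. This suggests the set of possible standardized errors

$$E_\eta(u,\gamma)=\big\{y+\gamma t:\ y^2+(u-t)^2\le\varphi\big((|t|-2\eta)_+\big)+4\eta\big\}.$$

Using the convex hull of this set, put

$$C_{S,h}(z)=\hat\beta_S(z)-\tau\hat\omega_S(z^*)\,\mathrm{conv}\,E_\eta\{U(z^*),\hat\gamma(z^*)\}+\{BLh^s+\hat\omega_S(z^*)\}[-1,1].$$

Let $\mathcal H$ be the geometric grid in $[1/M,(\log n)/M]$ that starts at $1/M$ and has ratio $1+1/\log n$. Let $\hat{\mathcal S}$ be any data-dependent list of models, such as the KLASSO choice (with predictor 1 included), its whole solution path, or all models. The proposed band is

$$\hat C(z)=\bigcap\big\{C_{S,h}(z):\ S\in\hat{\mathcal S}\cup\{F\},\ h\in\mathcal H,\ (S,h)\text{ passes}\big\}.$$

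Intersection over bandwidths is familiar from multiscale inference (Dümbgen 2003). Intersecting over a solution path as well removes the need to choose a shrinkage parameter.

## 3. THEORETICAL PROPERTIES

### 3.1 Technical Conditions

The dimension $d$ and the law of $(X,Z,e)$ are fixed, as is the function $\sigma$. The procedure uses $s$ and $L$, but not this law, $\sigma$, or $L'$.

(C1) For some $c>0$, $E\{\exp(c\|X\|)\mid Z=z\}$ is bounded in $z$.

(C2) The density $f$ is continuous and positive on $[0,1]$.

(C3) The matrix $\Omega(z)$ is continuous and positive definite on $[0,1]$.

(C4) The function $\sigma$ is positive and Lipschitz on $[0,1]$. The error $e$ is independent of $(X,Z)$, has mean 0 and variance 1, and satisfies $E\exp(c|e|)<\infty$ for some $c>0$.

### 3.2 The Exact Cost of Honesty

For $j\in\{1,\infty\}$, write $r_{S,j}(z)=r_n[v_S(z)\Lambda_j\{V_S(z)\}]$. Define the relative widths

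$$\mathrm{RW}_1(C,S)=\frac{\int_I|C(z)|\,dz}{\int_I2r_{S,1}(z)\,dz},\qquad \mathrm{RW}_\infty(C,S)=\sup_{z\in I}\frac{|C(z)|}{2r_{S,\infty}(z)} .$$

**Theorem 1—Coverage and Width.** *Assume (C1)–(C4), and let $\hat{\mathcal S}$ be arbitrary. Then*

$$\inf_{\beta\in\mathcal B}P_\beta\{\beta_1(z)\in\hat C(z)\text{ for all }z\in I\}\to1 .$$

*Moreover, for every model $S$, every $\varepsilon>0$, and $j\in\{1,\infty\}$,*

$$\sup_{\beta\in\mathcal B_S}P_\beta\{S\in\hat{\mathcal S},\ \mathrm{RW}_j(\hat C,S)>1+\varepsilon\}\to0 .$$

A selection error can therefore cost width, but not coverage. If the list contains all models, one band achieves both bounds for every $S$. Neither bound can be improved, even at a lower confidence level and with $f$, $\Omega$, and $\sigma$ known.

**Theorem 2—Optimality.** *Assume (C1)–(C4) with $e$ normal. Let $C$ be honest at level $1-\alpha$. For every model $S$, every $\varepsilon>0$, and $j\in\{1,\infty\}$,*

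$$\liminf_{n\to\infty}\ \sup_{\beta\in\mathcal B_S}P_\beta\{\mathrm{RW}_j(C,S)\ge1-\varepsilon\}\ge1-\alpha .$$

*The supremum may be restricted to any sup-norm neighborhood of a constant vector in $\mathcal B_S$. If $C$ is required to be honest only over $\mathcal B_S$, the conclusion holds with $\Lambda_j$ replaced by 1.*

The last sentence confirms the oracle benchmark. The preceding one shows that the cost persists when all relevant signals are strong. Theorem 2 also applies to every subinterval of $I$, and $V_S$ is continuous. The next statement follows.

**Corollary 1—Oracle Thresholds.** *Assume (C1)–(C4) with $e$ normal, and let $o_p(1)$ be uniform over $\mathcal B_S$. An honest band with area at most $\{1+o_p(1)\}\int_I2r_n\{v_S(z)\}dz$ exists if and only if $\max_IV_S\le3$. An honest band with $\sup_I|C(z)|/[2r_n\{v_S(z)\}]\le1+o_p(1)$ exists if and only if $\max_IV_S\le8-4\sqrt2$.*

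*Remark 1.* Every coordinate of the functions used to prove Theorem 2 has bounded $s$-Hölder seminorm. Both theorems thus remain true if $\mathcal B$ also imposes $[\beta_j]_s\le L''$ for $j\ge2$, with $L''$ sufficiently large.

### 3.3 The Unmodified Oracle Band

One may wish to report the oracle band itself, with its usual center and critical value. Take $h=h_n(v)$ for a fixed $v>0$, and define

$$O_S(z)=\hat\beta_S(z)+\{c_S\hat\omega_S(z)+BLh^s\}[-1,1].$$

Let $\xi_S$ be $\hat\beta_S$ minus its conditional mean given the design. Let $\omega_S$ be $\hat\omega_S$ with $\hat\sigma_k$ replaced by $\sigma_k$, the value of $\sigma$ at the midpoint of $J_k$. We allow any deterministic critical values such that

$$c_S/\tau\to1,\qquad P\Big\{\sup_I|\xi_S|/\omega_S>c_S-1/\log n\Big\}\le\alpha+o(1). \tag{3}$$

Examples are the exact $(1-\alpha)$ quantile of this supremum plus $1/\log n$, and the conservative value $\tau\sqrt{1+4\eta}$.

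**Theorem 3—Validity of the Oracle Band.** *Assume (C1)–(C4) and (3).*

*(a) Fix $\gamma_0\in(0,1)$, and let $\hat S$ be selected from an independent pilot sample. Report $O_{\hat S}$ if $(\hat S,h)$ passes and $\sup_I\hat\gamma\le\gamma_0$. Otherwise report $C_{F,h}$. This band is honest at level $1-\alpha$. If $\max_IV_S<1+\gamma_0^2$, the probability that $\hat S=S$ but $O_S$ is not reported tends to zero uniformly over $\mathcal B_S$.*

*(b) Suppose that $e$ is normal, that $V_S(z_0)>2$ for some $z_0\in I$, and that $h=h_n\{v_S(z_0)\}$ is the oracle's optimal bandwidth at $z_0$. Every band $C$ that is honest at level $1-\alpha$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\beta\in\mathcal B_S}P_\beta\{C(z)\not\subset O_S(z)\text{ for some }z\in I\}\ge1-\alpha .$$

Thus checking and then reporting the oracle band is justified when $V<2$. At the optimal bandwidth, no check can justify it when $V>2$. For $2<V\le8-4\sqrt2$, the oracle's width is still available, but the band must be allowed to move.

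## 4. NUMERICAL ILLUSTRATION

A variance factor $\Lambda$ multiplies the width by $\Lambda^{s/(2s+1)}$. Table 1 evaluates this limit for $s=2$. It is computed from (1) and is not a simulation.

Table 1. Limiting width relative to the oracle when $s=2$

| $V$ | Optimal area | Optimal maximal width | Full-model band |
|---|---|---|---|
| 2 | 1.000 | 1.000 | 1.320 |
| 3 | 1.000 | 1.048 | 1.552 |
| 5 | 1.176 | 1.195 | 1.904 |
| 10 | 1.499 | 1.505 | 2.512 |

For two centered predictors with conditional correlation $\varrho$, we have $V=1/(1-\varrho^2)$. The thresholds $2$, $8-4\sqrt2$, and $3$ then correspond to $|\varrho|=0.707$, $0.757$, and $0.816$. The simulations of Wang and Xia (2009) use normal predictors with autoregressive correlation 0.5. Taking these to be centered and independent of the index gives $V\le4/3$ for every relevant coefficient, which is below all three thresholds.

## 5. CONCLUDING REMARKS

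We have determined to first order how much variable selection can shorten an honest band. Three limitations should be kept in mind. First, the remainders decay logarithmically, so the check would need calibration for use in moderate samples. Second, the dimension is fixed, $s$ and $L$ are known, and the error variance depends on the index only. Third, Theorem 3 leaves the boundary case $V=2$ open.

## APPENDIX A: THREE USEFUL LEMMAS

Unless stated otherwise, probabilities and expectations are conditional on the design, and $n$ is large. We write $C$ for a generic constant and $\ell$ for a generic factor bounded by a fixed power of $\log n$. Note that $\tau\eta\to\infty$ and that $M^{c\eta}/\ell\to\infty$ for every $c>0$. Put $\rho=n^{-1/5}$, $\xi_D=\xi_S-\xi_F$, and $\omega_D^2=\omega_F^2-\omega_S^2$. When proving Theorem 3, we add its bandwidth to $\mathcal H$.

**Lemma A.1.** *Under (C1)–(C4), there are design events $\mathcal D_n$ with probability tending to one on which the following hold, uniformly in $\beta\in\mathcal B$, $S$, $z\in I$, and $h\in\mathcal H$.*

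*(i) We have $\omega_S^2(z)=\{1+o(1)\}\kappa^2v_S(z)/(nh)$ and $|E\hat\beta_F(z)-\beta_1(z)|\le BLh^s+Cn^{-1/2}$. If $\beta\in\mathcal B_S$, then $|ED(z)|\le Ch^{1/2}\omega_D(z)$.*

*(ii) For every unit vector $(c_1,c_2)$, with $c_2=0$ if $\omega_D=0$, and every real $a$,*

$$P(c_1\xi_S/\omega_S+c_2\xi_D/\omega_D>a)=\bar\Phi(a)\{1+O(\rho)\}+O(n^{-2}).$$

*(iii) There is an event $\mathcal E_n$ with probability tending to one on which $\max_k|\hat\sigma_k/\sigma_k-1|\le C\rho$ and $|\xi_S(z)-\xi_S(z^*)|\le C\omega_S(z)/(\log n)^3$ for all $S$, $z$, and $h$.*

The proof is in Appendix C. We work on $\mathcal D_n$ from now on. On $\mathcal E_n$, both $\hat\omega_S$ and $\hat\omega_D$ have relative error $O(\rho)$, because $q_{F,k}\ge q_{S,k}$.

Fix $(S,h)$. At each grid point, define

$$y=\frac{\xi_S}{\tau\omega_S},\qquad x=\frac{\xi_D}{\tau\omega_D},\qquad t=\frac{ED}{\tau\omega_D},$$

with $x=t=0$ if $\omega_D=0$. Let $t^-$ be the largest element of $\mathcal U\cup\{0\}$ not exceeding $|t|$. Let $\mathcal N(a)$ count the grid points with $|t|\ge a$, and put $t_0=(\log n)^{-2}$. Call $\beta$ *visible* if

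$$\mathcal N(a)>M^{\varphi(a)+2\eta}\ \text{ for some }a\in\mathcal U,\qquad\text{or}\qquad\mathcal N(t_0)>M^{1/2+2\eta}.$$

Given the design, visibility is not random.

**Lemma A.2.** *(i) If $\beta$ is visible, then $P\{\mathcal E_n,\ (S,h)\text{ passes}\}\le M^{-\eta}$.*

*(ii) If $\beta\in\mathcal B_S$, then $P\{\mathcal E_n,\ (S,h)\text{ fails}\}\le M^{-\eta}$.*

*(iii) If $\beta$ is not visible, then with probability at least $1-\ell M^{-\eta}$ every grid point satisfies*

$$y^2+x^2\le\varphi(t^-)+3\eta,\qquad\text{and}\qquad y^2\le\tfrac12+3\eta\ \text{ if }|t|\ge t_0. \tag{A.1}$$

*Proof.* Fix $u\in\mathcal U$. The function $\Psi(t)=\bar\Phi\{\tau(u-t)\}+\bar\Phi\{\tau(u+t)\}$ is even and nondecreasing in $|t|$. Put

$$Q=M^{(1-u^2)/2},\qquad m_0=N_0\Psi(0)\le\ell Q^2,\qquad\Delta=\sum_{\text{grid}}\{\Psi(t)-\Psi(0)\}\ge0 .$$

On $\mathcal E_n$, the count in (P2) lies between the two counts of grid points with $|t+x|>u(1\pm C\rho)$. By Lemma A.1(ii), each of these has mean $(m_0+\Delta)\{1+O(\rho\ell)\}+O(1)$. Since $1\le Q\le n^{1/6}$, we have $\rho\ell m_0=o(Q)$. Each indicator is independent of all but at most $CNh\le\ell$ others. Hence both counts have

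$$\text{mean}=m_0+\Delta\{1+o(1)\}+O(Q),\qquad\text{variance}\le\ell(Q^2+\Delta). \tag{A.2}$$

For (i), suppose first that $\mathcal N(a)>M^{\varphi(a)+2\eta}$. Take $u=\min(2a,1)$, so that $\varphi(a)-(u-a)^2=(1-u^2)/2$. Because $\bar\Phi(\tau u)\le e^{-\tau^2a^2/2}\bar\Phi\{\tau(u-a)\}$ and $\tau a\to\infty$,

$$\Psi(a)-\Psi(0)\ge\tfrac12\bar\Phi\{\tau(u-a)\}\ge M^{-(u-a)^2}/\ell .$$

Thus $\Delta\ge QM^{2\eta}/\ell$.

If instead $\mathcal N(t_0)>M^{1/2+2\eta}$, take $u=\eta$. The second difference $\Psi(t_0)-\Psi(0)$ equals $(\tau t_0)^2\bar\Phi''(b)$ for some $b$ with $|b-\tau\eta|\le\tau t_0$. It is therefore at least $M^{-\eta^2}/\ell$, which gives $\Delta\ge QM^{2\eta-\eta^2/2}/\ell$.

In both cases $\Delta\ge QM^{3\eta/2}$. Passing then requires the smaller count to fall at least $\Delta/2$ below its mean. By (A.2) and Chebyshev's inequality, this has probability at most $\ell M^{-3\eta/2}$.

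For (ii), Lemma A.1(i) gives $|\tau t|\le\ell M^{-1/2}$. Hence $\Delta\le\ell M^{-1/2}m_0\le\ell Q$. By (A.2) and a union bound over $\mathcal U$, (P2) fails on $\mathcal E_n$ with probability at most $\ell M^{-2\eta}$. For (P1), the corresponding bound is $\ell M^{1-(1+\eta)^2}\le\ell M^{-2\eta}$. Condition (P3) holds on $\mathcal E_n$ by Lemma A.1(i) and (iii).

For (iii), apply Lemma A.1(ii) in $\lceil\log n\rceil$ equally spaced directions, or in two directions if $\omega_D=0$. This gives $P(y^2+x^2>a)\le\ell M^{-a}$ for $0\le a\le2$. At most $\ell M$ grid points have $t^-=0$. At most $M^{\varphi(a)+2\eta}$ have $t^-=a\in\mathcal U$, and at most $M^{1/2+2\eta}$ have $|t|\ge t_0$. A union bound proves (A.1). ∎

**Lemma A.3.** *Let $\gamma\ge0$ and $V=1+\gamma^2$, and let $E_0$ denote $E_\eta$ with $\eta=0$. Then*

$$\operatorname{diam}E_0(0,\gamma)=2\Lambda_1(V)^{1/2},\qquad\max_{|u|\le1}\operatorname{diam}E_0(u,\gamma)=2\Lambda_\infty(V)^{1/2}.$$

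*Each value is attained with $0\le u<1$ by two feasible pairs $(y_k,t_k)$ such that $y_1>0>y_2$ and $t_1\ge0\ge t_2$. For the first value, one may take $(y_2,t_2)=-(y_1,t_1)$. When the value is 2, one may take $u=t_1=t_2=0$. If $(\eta_n,u_n,\gamma_n)\to(0,u,\gamma)$, then $\limsup\operatorname{diam}E_{\eta_n}(u_n,\gamma_n)\le\operatorname{diam}E_0(u,\gamma)$.*

*Proof.* For $t\ne0$, direct maximization gives

$$\varphi(t)=\max_{1\le r\le2}\{1-1/r-(r-1)t^2\}. \tag{A.3}$$

Put $q=1/r$ and complete the square. The feasible pairs form the union of the ellipses

$$y^2+(t-qu)^2/q\le(1-q)(1-u^2),\qquad 1/2\le q\le1,$$

and the segment $\{t=0,\ y^2\le1-u^2\}$, to which we assign $q=0$. On piece $q$, the extreme values of $y+\gamma t$ are

$$\gamma qu\pm H(q)\sqrt{1-u^2},\qquad H(q)=\{(1-q)(1+\gamma^2q)\}^{1/2}.$$

If $q<1$ and $0\le u<1$, the maximizer has $y>0$ and $t=q(u+\gamma y)\ge0$. For $q\ge1/2$,

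$$\gamma^2(q-\tfrac12)^2+H(q)^2=\gamma^2/4+1-q\le H(\tfrac12)^2=(V+1)/4. \tag{A.4}$$

At $u=0$, the diameter is therefore $2\max\{H(0),H(1/2)\}$, as claimed.

By the Cauchy–Schwarz inequality, the largest diameter over $u$ is the largest distance between points $(\gamma q,H(q))$ and $(\gamma q',-H(q'))$. For $\gamma>0$, these points lie on the circle with center $((\gamma-\gamma^{-1})/2,0)$ and diameter $\gamma+\gamma^{-1}=V/\sqrt{V-1}$. If $\gamma^2\ge2$, this diameter is attained at $q'=0$ and $q=1-\gamma^{-2}$.

Now let $\gamma^2\le2$. The choice $q=q'=0$ gives distance 2. By (A.4), choices with $q,q'\ge1/2$ give at most 2. For $q'=0$ and $q\ge1/2$, the squared distance is $2+(\gamma^2-1)q+2H(q)$. This is concave in $q$, with derivative $\gamma^2-1-1/H(1/2)\le0$ at $q=1/2$. Its maximum is thus its value at $q=1/2$, namely $(1+\sqrt{V+1})^2/2$. This exceeds 4 exactly when $V>8-4\sqrt2$.

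In every case the optimum has $q'=0$, $q<1$, and $u=\gamma q/[\gamma^2q^2+\{1+H(q)\}^2]^{1/2}<1$. The sign assertions follow. The last assertion holds because the feasible pairs stay bounded and $\varphi$ is upper semicontinuous. ∎

## APPENDIX B: PROOFS OF THEOREMS

### B.1 Proof of Theorem 1

There are at most $\ell$ pairs $(S,h)$. By Lemma A.2, with probability tending to one uniformly over $\mathcal B$, the event $\mathcal E_n$ occurs and (A.1) holds for every pair that passes. This event does not involve $\hat{\mathcal S}$.

Consider a pair that passes. Define $\hat y,\hat x,\hat t$ like $y,x,t$, but with estimated standard errors. Each changes by a factor $1+O(\rho)$, and $U=\hat t+\hat x$. If $|t|<1$, then $t^-\ge(|\hat t|-2\eta)_+$. If $|t|\ge1$, then $\varphi(t^-)=0$. In either case, (A.1) gives

$$\hat y^2+(U-\hat t)^2\le\varphi\big((|\hat t|-2\eta)_+\big)+4\eta .$$

At every grid point, it follows that

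$$\hat\beta_S-E\hat\beta_F=\xi_S+ED=\tau\hat\omega_S(\hat y+\hat\gamma\hat t)\in\tau\hat\omega_SE_\eta(U,\hat\gamma).$$

The left side also equals $D+\xi_F$. By (P3) and Lemma A.1(iii), its values at $z$ and $z^*$ differ by $o(\hat\omega_S)$. By Lemma A.1(i), $|E\hat\beta_F-\beta_1|\le BLh^s+o(\hat\omega_S)$. Hence $\beta_1(z)\in C_{S,h}(z)$ for all $z\in I$, which proves coverage.

Now let $\beta\in\mathcal B_S$. By Lemma A.2(ii), with probability tending to one, $(S,h)$ passes for every $h\in\mathcal H$. Also, $\hat\gamma^2(z^*)-V_S(z)+1\to0$ uniformly on $\mathcal E_n$. By (P1), Lemma A.3, and compactness, uniformly in $z$ and $h$,

$$\tfrac12|C_{S,h}(z)|\le\{1+o(1)\}\,\tau\kappa\Big[\frac{v_S(z)\Lambda_\infty\{V_S(z)\}}{nh}\Big]^{1/2}+BLh^s. \tag{A.5}$$

For each $z$, the grid $\mathcal H$ contains a bandwidth within a factor $1+1/\log n$ of $h_n[v_S(z)\Lambda_\infty\{V_S(z)\}]$. By (2), $\mathrm{RW}_\infty\le1+o(1)$ when $S\in\hat{\mathcal S}$.

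By (P2), the fraction of grid points with $|U|>\eta$ is at most $e^{-\tau^2\eta^2/2}+M^{\eta-1/2}=o(1/|\mathcal H|)$. Outside a set of measure $o(1)$, we thus have $|U(z^*)|\le\eta$ for all $h$. There, Lemma A.3 gives (A.5) with $\Lambda_1$ in place of $\Lambda_\infty$. On the exceptional set we use (A.5) itself. Optimizing the bandwidth and integrating gives $\mathrm{RW}_1\le1+o(1)$. ∎

### B.2 Proof of Theorem 2

We construct two indistinguishable priors, one on $\mathcal B_S$ and one on $\mathcal B$. Honesty under the second will force a wide band under the first.

*Step 1: Local perturbations.* Fix a small $\varepsilon>0$, a constant vector $\beta^\circ\in\mathcal B_S$, and $z_0\in I$. Write

$$v=v_S(z_0),\quad\gamma=\{V_S(z_0)-1\}^{1/2},\quad W=\Lambda_j\{V_S(z_0)\}^{1/2},\quad h=h_n(vW^2),\quad\bar r=r_n(vW^2).$$

Let $G=f(z_0)\Omega(z_0)/\sigma^2(z_0)$. Let $\bar\chi_S$ be the first column of $G_{SS}^{-1}$, padded with zeros. Put

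$$\chi_1=\bar\chi_S/\sqrt v,\qquad\chi_2=(\bar\chi_S-\bar\chi_F)/(\gamma\sqrt v).$$

The vector $G\chi_2$ vanishes on $S$. The vectors $\chi_1,\chi_2$ are orthonormal in the inner product defined by $G$, and their first coordinates are $\sqrt v$ and $-\gamma\sqrt v$. If $\gamma=0$, we will not need $\chi_2$.

The *bump* with label $\theta=(g,t)$ and center $c$ is

$$\tau(nh)^{-1/2}(g\chi_1+t\chi_2)\,\psi\{(z-c)/h\}.$$

By (2), its first coordinate has seminorm at most $L|g-\gamma t|/W$, and takes the value $(g-\gamma t)\bar r/W$ at $c$. All coordinates have Lipschitz constants $O(h^{s-1})=o(1)$. Call the label *admissible* if $|g-\gamma t|\le W$.

Choose $R$ so that $\psi$ is supported in $[-R/2,R/2]$ and $2\|\psi^{(\underline s)}\|_\infty\le R^{s-\underline s}$. Let $J\subset I$ be an interval in a small neighborhood of $z_0$. Divide it into blocks of length $Th$, where $T\ge2R$ is fixed, and discard the remainder. The number $m_n$ of blocks lies between $M/\ell$ and $M$.

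Place one admissible bump in each block, with its center at least $Rh$ from both ends. The supports are then at least $Rh$ apart, so the choice of $R$ preserves the Hölder bound across bumps. Hence $\beta^\circ$ plus the bumps belongs to $\mathcal B$. It belongs to $\mathcal B_S$ if all labels have $t=0$.

Let $p_{\theta,c}$ be the normal density of the responses in a block. Fix finitely many labels and $\zeta>0$. If the neighborhood is small enough, (A.9) in Appendix C shows that the squared Mahalanobis distance between $p_{\theta,c}$ and $p_{\theta',c}$ lies within

$$\tau^2(\|\theta-\theta'\|^2\pm\zeta), \tag{A.6}$$

uniformly over blocks and centers.

*Step 2: The priors.* Take the extremal pairs of Lemma A.3 and move $y_1,y_2$ slightly toward zero. With $\mu_k=y_k+\gamma t_k$, we obtain numbers $a_k$ such that

$$y_k^2+(u-t_k)^2<a_k<\varphi(t_k),\qquad2(1-\varepsilon)W\le\mu_1-\mu_2\le2W .$$

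Put $g_*=(\mu_1+\mu_2)/2$, $g_k=g_*-y_k$, $\theta_k=(g_k,t_k)$, and $\theta_*=(g_*,u)$. Then $\|\theta_k-\theta_*\|^2<a_k$. The sign conditions put $0$, $y_1$, and $y_2$ in $[\mu_2,\mu_1]$. Hence $(g_*,0)$, $(g_k,0)$, and $\theta_k$ are admissible. The labels $\theta_k$ give the center values

$$\beta^{(k)}=\beta_1^\circ+(g_*-\mu_k)\bar r/W,\qquad|\beta^{(1)}-\beta^{(2)}|\ge2(1-\varepsilon)\bar r .$$

Centers are drawn from a law $\nu$, independently of labels. For $j=\infty$, it is the point mass at the midpoint of the block. For $j=1$, it is uniform on the allowed centers, and we take $T=2R/\varepsilon$. In the latter case we keep the pairs symmetric, so that $\theta_*=(0,0)$.

Blocks are independent under both priors. Under $\Pi_0$, the label is $(g_*,0)$ with probability $1-\varepsilon$ and $(g_k,0)$ with probability $\varepsilon/2$ for each $k$. Put $\lambda_k=M^{a_k-1}1(t_k\ne0)$. Under $\Pi_1$, the label is $\theta_k$ with probability $\lambda_k$, and is otherwise drawn as under $\Pi_0$. Whether or not $t_k=0$, the label $\theta_k$ has $\Pi_1$-probability at least $M^{a_k-1}$. Let $p^0$ and $p^1$ be the resulting marginal densities in a block.

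*Step 3: The priors are indistinguishable.* For $t_k\neq0$, let $r=r_k$ attain (A.3) at $t_k$, and put $\mathcal L_k=\int p_{\theta_k,c}\,d\nu(c)/p^0$. We have $p^0\ge(\varepsilon/2)\int p_{(g_k,0),c}\,d\nu(c)$. Joint convexity of $(a,b)\mapsto a^rb^{1-r}$ and (A.6) give

$$E_{p^0}\mathcal L_k^r\le\frac2\varepsilon\sup_c\int p_{\theta_k,c}^r\,p_{(g_k,0),c}^{1-r}\le\frac2\varepsilon M^{r(r-1)(t_k^2+\zeta)} .$$

Next, $p^1/p^0-1=\sum_{k:t_k\ne0}\lambda_k(\mathcal L_k-1)$. The function $\vartheta(a)=\min(|a|,a^2)$ satisfies $(\sqrt a-1)^2\le\vartheta(a-1)$ for $a\ge0$. It also satisfies $\vartheta(a+b)\le4\{\vartheta(a)+\vartheta(b)\}$ and $\vartheta(a)\le|a|^r$. The sum over blocks of the squared Hellinger distances is therefore at most

$$C\sum_{k:t_k\ne0}M^{\,1-r_k(1-a_k)+r_k(r_k-1)(t_k^2+\zeta)} .$$

Each exponent equals $r_k\{a_k-\varphi(t_k)+(r_k-1)\zeta\}$, which is negative for small $\zeta$. The total variation distance between the two laws of the data thus tends to zero. We also choose $\zeta$ so small that $9\zeta\le a_k-\|\theta_k-\theta_*\|^2$ and $3\zeta<1-u^2$.

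*Step 4: A consequence of honesty.* Define

$$\mathcal T=\sum_{\text{blocks}}\sum_kM^{a_k-1}\int1\{\beta^{(k)}\notin C(c)\}\,\frac{p_{\theta_k,c}}{p^1}\,d\nu(c),$$

with the densities evaluated at the observed responses. Under $\Pi_1$, the pairs of label and center remain independent across blocks given the data. A block's contribution to $\mathcal T$ is at most the posterior probability that the band misses $\beta_1$ at that block's bump center. The posterior probability of coverage is therefore at most $e^{-\mathcal T}$.

Averaging over the responses and the design, honesty gives $P_{\Pi_1}(\mathcal T\le\log n)\ge1-\alpha-o(1)$. By Step 3, also unconditionally,

$$P_{\Pi_0}(\mathcal T\le\log n)\ge1-\alpha-o(1). \tag{A.7}$$

*Step 5: Ambiguous centers.* Write $p_*=p_{\theta_*,c}$. Call $c$ *ambiguous* if the responses in its block satisfy, for each $k$,

$$\frac{p_{\theta_k,c}}{p_*}\ge M^{-\|\theta_k-\theta_*\|^2-2\zeta},\qquad\frac{p_{(g_*,0),c}}{p_*}\ge M^{-u^2-2\zeta},\qquad\frac{p^1}{p_*}\le M^{-u^2+3\zeta}.$$

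We claim that this has $p_*$-probability tending to one, uniformly in $c$. By (A.6) and normality of the log likelihood ratio, each ratio $p_{\theta,c}/p_*$ lies between the bounds $M^{-\|\theta-\theta_*\|^2\pm2\zeta}$ with probability tending to one. This gives the first two inequalities.

For $j=1$, we have $u=0$, and Markov's inequality gives the third. For $j=\infty$, the density $p^1$ is a finite mixture with a common center. Labels with $t=0$ are at squared distance at least $u^2$ from $\theta_*$. The other labels have weight $M^{a_k-1}$, and

$$a_k-1-\|\theta_k-\theta_*\|^2\le(1-|t_k|)^2-1-(u-t_k)^2\le-u^2 .$$

The third inequality follows in this case too.

At an ambiguous center, $M^{a_k-1}p_{\theta_k,c}/p^1\ge M^{u^2-1+4\zeta}$. On the event in (A.7), we conclude that

$$\sum_{\text{blocks}}\nu\{c:\ c\text{ is ambiguous and }C(c)\text{ omits some }\beta^{(k)}\}\le M^{1-u^2-4\zeta}\log n. \tag{A.8}$$

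*Step 6: Conclusion.* Let $j=\infty$. Under $\Pi_0$, the midpoints are ambiguous independently. By the second defining inequality, each has probability at least $\{1-\varepsilon-o(1)\}M^{-u^2-2\zeta}$. With probability tending to one, at least $M^{1-u^2-3\zeta}$ of them are ambiguous. By (A.8), one of these has both values $\beta^{(k)}$ in $C(c)$, so $|C(c)|\ge2(1-\varepsilon)\bar r$. For a sufficiently small neighborhood, $\mathrm{RW}_\infty\ge1-2\varepsilon$.

Let $j=1$. Here $p^0\ge(1-\varepsilon)p_*$, so each center is ambiguous with probability at least $1-\varepsilon-o(1)$. By independence across blocks, the total $\nu$-measure of ambiguous centers is at least $(1-2\varepsilon)m_n$ with probability tending to one. The right side of (A.8) is $o(m_n)$. Hence $|C(z)|\ge2(1-\varepsilon)\bar r$ on a fraction at least $1-4\varepsilon$ of $J$.

To treat all of $I$, cover it by finitely many of the neighborhoods above, each so small that $r_{S,1}$ varies by a factor at most $1+\varepsilon$. Extract finitely many disjoint closed intervals, each inside one neighborhood, with total length at least $(1-\varepsilon)|I|$. Use the product of their priors. The fixed gaps preserve the Hölder bound. Steps 3 and 4 apply to all blocks together, so a single event (A.7) gives (A.8) for every interval. This yields $\mathrm{RW}_1\ge1-C\varepsilon$.

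In both cases, $\Pi_0$ is supported on elements of $\mathcal B_S$ within $o(1)$ of $\beta^\circ$, and a supremum is at least a prior average. Since $\varepsilon$ is arbitrary, the first two assertions follow. For the last, take $W=1$, $u=t_1=t_2=0$, and $y_1=-y_2=1-\varepsilon$. Then $\Pi_1=\Pi_0$, and only honesty over $\mathcal B_S$ is used. ∎

### B.3 Proof of Theorem 3

We first verify the examples following (3). Lemma A.1 and a union bound give $\sup_I|\xi_S|/\omega_S\le\tau\sqrt{1+3\eta}+o(1)$ with probability tending to one. Applying Lemma A.1(ii) at $M/\ell$ points whose windows share no bin shows that the supremum is at least $\{1-o_p(1)\}\tau$. Both examples follow.

(a) Work on the event at the start of Section B.1, on which $C_{F,h}$ covers. Suppose that $O_S$ is reported and that $\sup_I|\xi_S|/\omega_S\le c_S-1/\log n$. By (P3) and Lemma A.1(iii), $|ED(z)-ED(z^*)|\le C\omega_S/(\log n)^2$.

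If $|t|<t_0$ at $z^*$, then $ED(z)=o(\omega_S/\log n)$. Thus

$$|\hat\beta_S(z)-\beta_1(z)|\le|\xi_S(z)|+BLh^s+o(\omega_S/\log n)\le c_S\hat\omega_S(z)+BLh^s .$$

Now suppose $|t|\ge t_0$. If $|t|\ge1$, then (A.1) gives $x^2\le3\eta$, so (P1) implies $|t|\le1+o(1)$. Since $\varphi(a)^{1/2}\le1-a$ on $[0,1]$, (A.1) yields

$$|y|+\frac{\omega_D}{\omega_S}|t|\le\min\{2^{-1/2},(1-|t|)_+\}+\gamma_0|t|+o(1)\le1-(1-\gamma_0)(1-2^{-1/2})+o(1).$$

Because $c_S/\tau\to1$, the band covers at $z$ in this case as well.

The selected model is independent of the sample. By (3), the unconditional probability of noncoverage is therefore at most $\sum_SP(\hat S=S)\{\alpha+o(1)\}+o(1)$. The remaining assertion follows from Lemma A.2(ii) and the uniform consistency of $\hat\gamma$.

(b) Repeat Section B.2 with $W=1$, midpoint centers, and the single label $\theta_1=(0,1/\gamma)$. Here $\gamma>1$. The label is admissible and gives $\beta^{(1)}=\beta_1^\circ-\bar r$. Take $u=1/\gamma$, and choose $g_*>0$ and $a_1$ with $g_*^2<a_1<\varphi(1/\gamma)$. Under $\Pi_0$, give the label $(0,0)$ probability $\varepsilon$.

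Recall that $G\chi_2$ vanishes on $S$ and that $\int K\psi=\kappa$. By (A.9) and (2), the $p_*$-mean of $\{\hat\beta_S(c)-\beta_1^\circ\}/(Lh^s)$ is arbitrarily close to $\kappa g_*$ when the neighborhood is small. Its variance tends to zero. Moreover, $\hat\beta_S(c)$ uses only responses in its own block. We may therefore add the requirement

$$\hat\beta_S(c)\ge\beta_1^\circ+\kappa g_*Lh^s/2$$

to the definition of an ambiguous center, without changing Steps 5 and 6.

With $\Pi_0$-probability at least $1-\alpha-o(1)$, some such center has $\beta_1^\circ-\bar r\in C(c)$. For a small enough neighborhood, the half-width of $O_S(c)$ is at most $\bar r+\kappa g_*Lh^s/4$ on $\mathcal E_n$. Hence $O_S(c)$ excludes that value. ∎

## APPENDIX C: SOME TECHNICAL DETAILS

We prove Lemma A.1. Let $\delta=1/\lceil\sqrt n\rceil$. Write $z_k$, $n_k$, and $\mathbf X_k$ for the midpoint, sample size, and design matrix of bin $k$. By Rosenthal's inequality, the centered entries of $(n\delta)^{-1}\mathbf X_k^\top\mathbf X_k$ and $n_k/(n\delta)$ have unconditional fourth moments $O(1/n)$. A union bound and (C1)–(C3) provide events $\mathcal D_n$, with probability tending to one, on which $\max_i\|X_i\|\le C\log n$ and

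$$\max_k\Big\{\Big\|\frac{\mathbf X_k^\top\mathbf X_k}{n\delta}-f(z_k)\Omega(z_k)\Big\|+\Big|\frac{n_k}{n\delta}-f(z_k)\Big|\Big\}\to0. \tag{A.9}$$

Let $a_{S,k}$ be the vector of response weights defining $b_{S,k}$, and put $a_{D,k}=a_{S,k}-a_{F,k}$. The vector $a_{D,k}$ is orthogonal to the columns indexed by $S$, and hence to $a_{S,k}$. Therefore

$$\|a_{S,k}\|^2=q_{S,k},\qquad\|a_{D,k}\|^2=q_{F,k}-q_{S,k}.$$

Both vectors lie in the column space of $\mathbf X_k$. By (A.9), every vector $a$ in that space satisfies

$$\|a\|_\infty\le Cn^{-1/4}(\log n)\|a\|. \tag{A.10}$$

Finally, the mean response vector in bin $k$ is $\mathbf X_k\beta(z_k)+\mathbf d_k$, where $\|\mathbf d_k\|\le C\delta\sqrt{n\delta}$.

*Proof of (i).* Since $\delta/h\to0$, we have $\sum_kw_k^2=\{1+o(1)\}\kappa^2\delta/h$. The variance formula follows from (A.9). Next, $Eb_{F,k}=\beta_1(z_k)+O(\delta)$, so

$$E\hat\beta_F(z)=\int K(x)\beta_1(z+hx)\,dx+O(\delta).$$

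Extend $\beta_1$ to $\mathbb R$ by keeping its derivative of order $\underline s$ constant beyond each endpoint. This preserves the seminorm, and the definition of $B$ gives the bias bound. If $\beta\in\mathcal B_S$, then $ED=\sum_kw_ka_{D,k}^\top\mathbf d_k$, with $O(h/\delta)$ nonzero terms. The Cauchy–Schwarz inequality bounds this by $C\omega_D\delta\sqrt{nh}\le Ch^{1/2}\omega_D$.

*Proof of (ii).* We use Cramér's theorem in the following form. If $e_i$ are independent copies of $e$, $\sum c_i^2=1$, and $\max|c_i|\le\epsilon\to0$, then

$$P\Big(\sum c_ie_i>a\Big)=\bar\Phi(a)[1+O\{(1+a^3)\epsilon\}],\qquad0\le a\le\epsilon^{-1/3}.$$

This follows from Saulis and Statulevičius (1991, Lemma 2.3), since the cumulant of order $m\ge3$ is bounded in absolute value by $m!(C\epsilon)^{m-2}$.

By orthogonality and the Lipschitz property of $\sigma$, the linear form in (ii) has variance $1+O(\delta)$. By (A.10), its coefficients are $O(n^{-1/4}\log n)$. Apply the theorem to both tails for $|a|\le\log n$, and use monotonicity beyond that range.

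*Proof of (iii).* Let $\mathbf e_k$ collect the errors $\sigma(Z_i)e_i$ in bin $k$, and let $P_k$ project onto the columns of $\mathbf X_k$. Rosenthal's inequality of order 12 shows that $\max_k|n_k^{-1}\sum_{Z_i\in J_k}e_i^2-1|\le\rho$ with probability tending to one. Since $E\|P_k\mathbf e_k\|^6\le C$, we also have $\max_k\|P_k\mathbf e_k\|^2\le n^{1/4}$ with probability tending to one. The residual sum of squares is $\|(\mathrm{Id}-P_k)(\mathbf e_k+\mathbf d_k)\|^2$. Hence $\hat\sigma_k/\sigma_k=1+O(\rho)$, uniformly in $k$ and $\beta$.

For the increments, $|w_k(z)-w_k(z^*)|\le C\delta|z-z^*|/h^2$, and only $O(h/\delta)$ of these differences are nonzero. Thus $\xi_S(z)-\xi_S(z^*)$ is a linear form in the $e_i$ whose coefficient vector has norm at most $C\omega_S/(\log n)^4$. By Bernstein's inequality, its absolute value exceeds $C\omega_S/(\log n)^3$ with probability at most $n^{-10}$.

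Take a union bound over $S$, $h$, and a net of mesh $n^{-3}$ within each grid cell. With probability tending to one, $\max_i|e_i|\le n$. In that case $\xi_S$ has Lipschitz constant at most $Cn/h$, and the bound extends from the net to all of $I$. ∎
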